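\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb F_q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\In}{\mathbf{In}}
\newcommand{\Out}{\mathbf{Out}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bz}{\boldsymbol\zeta}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Passive tomography of network bottlenecks:\\ Reading a minimum cut off a coded header}
\author{Claude}
\date{Autonomous unpublished manuscript}
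\maketitle

\begin{abstract}
Under random linear network coding, a receiver learns the size of its minimum cut from the rank of the packet headers. We ask whether it can also learn \emph{which edges} form the cut, when it does not know the topology, shares no randomness with other nodes, and sends nothing upstream. We show that it can, in every acyclic network of unit-capacity edges. Suppose the edges have distinct labels in $\{1,\ldots,m\}$ and $k$ is a known bound on the size of the cut. We construct a distributed linear network code with a header of $O(k^5\log^3m)$ bits per edge, from which each receiver finds a minimum cut with probability $0.99$ in time polynomial in $k$ and $\log m$. The earlier methods known to us need either the upstream topology or a list of cuts that can be exponentially long in $k$. We also show that $\Omega(k)$ bits are necessary. The code has two further uses. 1.~If at most $\rho$ edges lie in minimum cuts, a header polynomial in $\rho$, $k$ and $\log m$ reveals \emph{all} minimum cuts. 2.~If a set of edges of flow-rank at most $k$ injects uniformly random errors, the receiver finds a minimum cut between these edges and itself, with no knowledge of the topology and no assumption on node degrees.
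\end{abstract}

\section{Introduction}

\emph{Passive network tomography} infers the interior of a network from the traffic that reaches its receivers. Yao, Jaggi and Chen~\cite{YJC} studied it under linear network coding through the \emph{impulse response vector} (IRV) of an edge, which is the linear transform from that edge to the receiver. The IRVs of a set of edges span a space whose dimension is, with high probability, the max-flow from the set to the receiver. The span is therefore determined by a minimum cut. Under random linear network coding (RLNC), a receiver can turn a span into a list of edges if it knows the topology and the coefficients. Under the network Reed--Solomon coding (NRSC) of~\cite{YJC} it needs neither, but every node must have large out-degree.

This suggests a question about networks with no errors at all. The received packets span such a space, and the cut that determines it is the bottleneck that limits the receiver's rate. Can the space be made to name that cut?

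\medskip\noindent{\bf Toy example for bottleneck localization:} Source $s$ has two edges to node $u$, node $u$ has a single edge $e$ to node $v$, and $v$ has two edges to receiver $r$. The source sends $x_1$ and $x_2$, node $u$ sends $x_1+x_2$, and $v$ copies this symbol onto both of its edges. The receiver sees rank one, but has no clue where the thin edge is.

Now run three copies of this code side by side, called layers $0$, $1$ and $2$. Give $e$ one spare symbol $y$, a new combination of what $u$ holds in layer $0$, say $y=x_1$. On its first outgoing edge, $v$ adds $y$ to layer $1$ and $\id(e)\,y$ to layer $2$. We call this the \emph{mark} of $e$. Every other edge is marked in the same way, since in general no node knows where the bottleneck is.

The receiver removes the other marks in two steps. It considers the input $x_1=1$, $x_2=-1$, for which layer $0$ vanishes from $v$ onwards, so the edges after $e$ leave no mark. It then subtracts its two symbols in each layer. This removes everything that crossed $e$ inside a layer, including the marks made before $e$. What remains is $1$ in layer $1$ and $\id(e)$ in layer $2$.\epf

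The example breaks down when two thin edges are in series. The first step erases the mark of the later edge, and the second erases the mark of the earlier one. A general network can have many overlapping minimum cuts, and different receivers have different ones. We address two questions:
\begin{itemize}
\item Can one distributed linear code let every receiver locate a minimum cut, with a header polynomial in the size of the cut and only polylogarithmic in the size of the network?
\item Can such a code locate errors in networks that are unknown and do not meet the degree requirement of NRSC?
\end{itemize}

\subsection{Main contributions}

All results concern acyclic networks of unit-capacity edges with distinct labels in $\{1,\ldots,m\}$. The numbers $k$ and $m$ are known to all nodes. We introduce \emph{marked network coding} (MNC), a vector linear code in which every node chooses its coefficients privately. Each edge gives up a small random part of its capacity, which singles out one minimum cut for each receiver. The labels of that cut then appear as the eigenvalues of a matrix that the receiver can compute (Theorem~\ref{th:findcut}).
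\begin{itemize}
\item {\it One bottleneck.} In an error-free network, each receiver whose minimum cut has at most $k$ edges finds such a cut from a header of $O(k^5\log^3m)$ bits per edge (Theorem~\ref{th:one}). Every one-pass protocol needs $\Omega(k)$ bits (Theorem~\ref{th:lower}). We do not close the gap between the two exponents.

\item {\it All bottlenecks.} Suppose also that at most $\rho$ edges lie in minimum cuts, with $\rho$ known. Then $\tilde O(\rho k^7)$ bits reveal these edges, and $\tilde O(\rho^2k^7)$ bits reveal every minimum cut (Theorem~\ref{th:all}).

\item {\it Error localization.} Suppose a set of edges of flow-rank at most $k$ injects uniformly random errors. Then each receiver finds a minimum cut between that set and itself (Theorem~\ref{th:err}). Under the degree condition of NRSC, this cut is the faulty set. Our header is longer than that of~\cite{YJC}, and we do not treat its sparse or adversarial errors.
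\end{itemize}
Table~\ref{tab} places the first result among the alternatives.

\begin{table}[h]
\caption{Header sizes for cuts of at most $k$ edges, at constant error probability}
\label{tab}
\centering
\begin{tabular}{l|l|l}
\hline\hline
Objective & Method & Bits per edge\\
\hline
Size of a minimum cut & RLNC \cite{Ho06,CLL} & $O(k\log m)$\\
\hline
Edges of a minimum cut & Forward the upstream topology & $O(m\log m)$\\
 & Forward all extremal cuts, after \cite{Abboud} & $2^{O(k)}\log m$\\
 & MNC [this work] & $O(k^5\log^3m)$\\
 & Lower bound [this work] & $\Omega(k)$\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}

\begin{enumerate}
\item {\it Passive tomography.} Ho {\it et al.}~\cite{Ho05} locate failures in a known network. Sharma {\it et al.}~\cite{SJD} and Yao {\it et al.}~\cite{YJC} estimate the whole topology, from which a minimum cut could be computed. They use randomness shared with the receiver, and the receiver must collect at least as many bits as it takes to describe the network. Our marks are modeled on the topology algorithm for NRSC in~\cite{YJC}, which reads the label of a faulty edge as the ratio of two coordinates.

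\item {\it Inference with access to internal nodes.} Jafari Siavoshani {\it et al.}~\cite{JFDG,JFD} discover bottlenecks by comparing the subspaces held by internal nodes. Our receivers use only their own packets.

\item {\it Connectivity algorithms.} Cheung, Lau and Leung~\cite{CLL} and Akmal and Jin~\cite{AJ} compute the sizes of minimum cuts by network coding. As noted in~\cite{Abboud,AJ}, these algorithms do not return the cuts. The closest work that does is by Abboud {\it et al.}~\cite{Abboud}. In an acyclic network, they build each node's list of extremal (``important''~\cite{Marx}) cuts of size at most $k$ from the lists of its neighbors. A list holds $2^{O(k)}$ cuts, and the time is $2^{O(k^2)}|\cV||\cE|$ for all pairs of nodes. Corollary~\ref{cor:alg} makes the dependence on $k$ polynomial, using randomization.

\item {\it Borrowed tools.} Isolating one solution by random weights is due to Mulmuley, Vazirani and Vazirani~\cite{MVV}. We need isolation with a margin, and prove it with the injection of Ta-Shma~\cite{TaShma} and memoryless weights as in~\cite{KV}. Reading labels as eigenvalues is the matrix pencil method~\cite{HS}. Compressing a node's input to a short state is as in~\cite{AJ}, and catching errors in zero columns is as in~\cite{SKK}.
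\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:code} constructs MNC, and Section~\ref{sec:cut} shows how a cut is recovered from a span of IRVs. Sections~\ref{sec:bottle} and~\ref{sec:err} apply this to bottlenecks and to errors. Section~\ref{sec:lower} gives lower bounds.

\section{Problem Formulation and Preliminaries}
\label{sec:form}

\subsection{Notational convention}

We write vectors as $\mathbf x$, matrices as $A$, subspaces as $\mathbf U$ and sets as $\cZ$. For a function $c$ on edges, $c(\cC)=\sum_{e\in\cC}c(e)$, and $1_\cC$ is the indicator function of $\cC$. The notation $\tilde O$ hides factors polylogarithmic in $m$ and in the inverse of the error probability.

\subsection{Network setting}

The network $\cG=(\cV,\cE)$ is a directed acyclic multigraph with unit-capacity edges. An edge leads from its \emph{tail} to its \emph{head}. The edges entering and leaving $v$ form the sets $\In(v)$ and $\Out(v)$. The source $s$ has no incoming edges. Any other node may be a receiver, and we fix one, $r$, for the analysis. The code does not depend on this choice.

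Each edge has a label $\id(e)\in\{1,\ldots,m\}$ known to both of its ends, and the labels are distinct. They may, for instance, be formed from the addresses of the two ends. We work over a prime field $\F$ with $q>m$ and regard labels as field elements. All nodes know $m$ and a number $k$ with $1\le k\le m$.

Communication is \emph{one-pass}: a node waits for a packet on every incoming edge, and then sends one packet on every outgoing edge.

\subsection{Cuts and flow-rank}

For $\cZ\subseteq\cE$, a \emph{$\cZ$-cut} is a set of edges that meets every path which starts with an edge of $\cZ$ and ends at $r$. Let $\cG_\cZ$ be the network in which the edges of $\cZ$ are detached from their tails and leave a new node $s^*$ instead. The $\cZ$-cuts are exactly the edge sets that separate $s^*$ from $r$ in $\cG_\cZ$.

The least size of a $\cZ$-cut is the \emph{flow-rank} $\lambda(\cZ)$. By Menger's theorem, it is also the largest number of edge-disjoint paths to $r$ that start with edges of $\cZ$. A $\cZ$-cut of this size is \emph{minimum}, and an edge is \emph{critical} if it lies in some minimum $\cZ$-cut. Flow-rank is the rank function of a matroid. The closure of $\cZ$ in this matroid is the \emph{extended set} $Ext(\cZ)$ of~\cite{YJC}.

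Let $\cC$ be an inclusion-minimal $\cZ$-cut. Its \emph{sink side} $\cX$ consists of the nodes of $\cG_\cZ$ that can reach $r$ without using $\cC$. Every edge that enters $\cX$ from outside lies in $\cC$, and these edges form a $\cZ$-cut. So $\cC$ is exactly the set of edges that enter $\cX$ from outside.

\subsection{Tomography goals}

\begin{enumerate}
\item {\it Bottleneck localization}: $r$ outputs the labels of a minimum cut between $s$ and $r$, that is, of a minimum $\Out(s)$-cut.
\item {\it Error localization}: given that the edges of an unknown set $\cZ$ inject errors, $r$ outputs the labels of a minimum $\cZ$-cut.
\end{enumerate}
In both cases $r$ should answer ``large'' if the flow-rank exceeds $k$.

\subsection{The rank of a random linear code}

Fix an integer $\kappa$ and a positive integer \emph{width} $c(e)$ for each edge. In the \emph{plain code}, edge $e$ carries a vector $\mathbf x(e)\in\F^{c(e)}$ and node $v$ has a \emph{state} $\bs(v)\in\F^\kappa$. They satisfy
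\begin{equation}\label{eq:plain}
\bs(v)=\sum_{e\in\In(v)}A_e\,\mathbf x(e),\qquad \mathbf x(f)=B_f\,\bs(v)\quad\text{for }f\in\Out(v).
\end{equation}
All entries of the matrices $A_e$ and $B_f$ are independent and uniform in $\F$. We run this code on $\cG_\cZ$, with the vectors on the edges of $\cZ$ as a free input $\bxi\in\F^{c(\cZ)}$. Let $T$ be the linear map from $\bxi$ to $\bs(r)$.

Let $\cC$ be an inclusion-minimal $\cZ$-cut with sink side $\cX$. By induction in topological order, all states in $\cX$ are linear functions of the symbols on $\cC$. In particular,
\begin{equation}\label{eq:factor}
\bs(r)=\Psi\,\mathbf x(\cC)
\end{equation}
for a $\kappa\times c(\cC)$ matrix $\Psi$. This identity remains true, with the same $\Psi$, if arbitrary vectors are added to the states of nodes outside $\cX$.

The following form of the basic theorem on RLNC~\cite{Ho06} is all we need.

\begin{lemma}\label{le:rank}
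Let $\gamma$ be the least width $c(\cC)$ of a $\cZ$-cut. Then $\rank T=\min\{\kappa,\gamma\}$ with probability at least $1-2m\kappa/q$.
\end{lemma}

\pf The rank is at most $\kappa$, and at most $\gamma$ by (\ref{eq:factor}). Take $j=\min\{\kappa,\gamma\}$ paths from $s^*$ to $r$ that use each edge $e$ at most $c(e)$ times. Route the $i$th path through coordinate $i$ of the states, and through a coordinate of its own on each edge. This choice of coefficients gives rank $j$, so some $j\times j$ minor of $T$ is a nonzero polynomial in the coefficients. Its degree is at most $2m\kappa$, and the Schwartz--Zippel lemma applies.\epf

\section{Marked Network Coding (MNC)}
\label{sec:code}

\subsection{Edge widths}

To allow a choice among minimum cuts, we let the tail of each edge assign it a \emph{priority} $\pi(e)\in\{0,\ldots,\theta\}$. Priorities are fixed before the random choices below. The basic scheme has $\theta=0$. Put
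\begin{equation}\label{eq:par}
w=\lceil 2k\ln(8m)\rceil,\qquad d=(k\theta+1)w,\qquad \mu=(k+1)d,\qquad \kappa=k(\mu+1).
\end{equation}
The tail of $e$ draws an independent geometric variable $g(e)\in\{0,1,\ldots\}$ with $\Pr[g(e)\ge j]=(1-\frac1{2k})^j$. It sets
\begin{equation}\label{eq:width}
c(e)=\mu-kw\,\pi(e)-\min\{g(e),w-1\}
\end{equation}
and tells this width to the head of $e$. Note that $\mu-d+1\le c(e)\le\mu$.

\subsection{Code construction}

A packet is a matrix, and the code acts on each column separately. In one column, edge $e$ carries three vectors $\mathbf x_0(e),\mathbf x_1(e),\mathbf x_2(e)\in\F^{c(e)}$ and one spare symbol $y(e)$. This makes at most $3\mu+1$ symbols.

The head of $e$ chooses $A_e\in\F^{\kappa\times c(e)}$ and $\mathbf a_e\in\F^\kappa$. The tail chooses $B_e\in\F^{c(e)\times\kappa}$ and $\mathbf b_e\in\F^\kappa$. All entries are independent and uniform, and no other node needs to know them.

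{\it Network encoders:} Node $v$ forms three states,
\begin{align}
\bs_0(v)&=\sum_{e\in\In(v)}A_e\mathbf x_0(e),\nonumber\\
\bs_1(v)&=\sum_{e\in\In(v)}\bigl(A_e\mathbf x_1(e)+y(e)\,\mathbf a_e\bigr),\label{eq:mnc}\\
\bs_2(v)&=\sum_{e\in\In(v)}\bigl(A_e\mathbf x_2(e)+\id(e)\,y(e)\,\mathbf a_e\bigr).\nonumber
\end{align}
On each $f\in\Out(v)$ it sends $\mathbf x_i(f)=B_f\bs_i(v)$ for $i=0,1,2$, and $y(f)=\mathbf b_f^T\bs_0(v)$. The three layers use the \emph{same} matrices.

{\it Source encoder:} The message matrix has $3\kappa$ rows and begins with a $3\kappa\times3\kappa$ identity matrix. Each row of each outgoing packet is an independent, uniformly random combination of the rows of the message matrix. The first $3\kappa$ columns of a packet are its \emph{header}.

{\it Receiver:} Node $r$ applies (\ref{eq:mnc}) like any other node. Each column gives it a vector $(\bs_0(r),\bs_1(r),\bs_2(r))\in\F^{3\kappa}$.

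\subsection{IRVs under MNC}

Let the edges of $\cZ$ deliver arbitrary symbols, and let all other edges obey (\ref{eq:mnc}) and the sending rule, with the source sending zeros. The vectors that $r$ can obtain form the \emph{response space} $\mathbf R(\cZ)\subseteq\F^{3\kappa}$. It is the span of the IRVs of all symbols carried by $\cZ$.

We describe it through the plain code on $\cG_\cZ$ with the same $A_e$ and $B_e$. Let $\bxi_0,\bxi_1,\bxi_2$ be the inputs on $\cZ$ in the three layers, and let $\boldsymbol\eta$ be the spare symbols on $\cZ$. Write $\bz=(\bxi_0,\boldsymbol\eta)$ and $T\bz=T\bxi_0$. For each edge $e$ define:
\begin{itemize}
\item the linear form $\ell_e$ with $y(e)=\ell_e(\bz)$. It is a coordinate of $\boldsymbol\eta$ if $e\in\cZ$, and is $\mathbf b_e^T$ times the layer-$0$ state of the tail of $e$ otherwise;
\item the vector $\mathbf h_e\in\F^\kappa$ that the plain code produces at $r$ when the input is zero and $\mathbf a_e$ is added to the state of the head of $e$.
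\end{itemize}
Layer $0$ is the plain code. Layers $1$ and $2$ are the plain code with a multiple of $\mathbf a_e$ added at the head of each edge $e$. By linearity, $\mathbf R(\cZ)$ consists of the vectors
\begin{equation}\label{eq:resp}
\Bigl(T\bz,\quad T\bxi_1+\sum_{e\in\cE}\ell_e(\bz)\,\mathbf h_e,\quad T\bxi_2+\sum_{e\in\cE}\id(e)\,\ell_e(\bz)\,\mathbf h_e\Bigr),
\end{equation}
where $\bz$, $\bxi_1$ and $\bxi_2$ are arbitrary.

\section{Recovering a Cut from the Response Space}
\label{sec:cut}

Throughout this section $\cZ$ is fixed and $\lambda=\lambda(\cZ)$. If $\lambda>k$, the \emph{correct} answer is ``large''. If $\lambda\le k$, a \emph{correct} answer is a minimum $\cZ$-cut whose total priority is greatest among all minimum $\cZ$-cuts.

\begin{itemize}
\item {\bf ALGORITHM I, FIND-CUT.}
\item The {\it input} is a subspace $\mathbf R\subseteq\F^\kappa\times\F^\kappa\times\F^\kappa$. The {\it output} is a set of labels, ``large'' or ``fail''.
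\item Step A: Let $\mathbf U$ be the projection of $\mathbf R$ to the first block, and let $\hat\lambda=\lceil(\dim\mathbf U)/\mu\rceil$. If $\hat\lambda>k$, output ``large'' and stop.
\item Step B: Compute the following subspace of $(\F^\kappa/\mathbf U)^2$:
\[
\mathbf R_0=\{(\bs_1+\mathbf U,\ \bs_2+\mathbf U):(\mathbf 0,\bs_1,\bs_2)\in\mathbf R\}.
\]
Let $\mathbf P$ be its projection to the first block.
\item Step C: Check that $\dim\mathbf P=\hat\lambda$, and that $\mathbf R_0$ is the graph of a linear map $\Lambda:\mathbf P\to\mathbf P$ with $\hat\lambda$ distinct eigenvalues in $\F$. If so, output the eigenvalues. Otherwise output ``fail''.
\end{itemize}

The algorithm uses neither the topology nor any coefficient. It takes $O(\kappa^3)$ field operations, plus the time to find the roots of one polynomial of degree at most $k$. The latter is polynomial in $k$ and $\log q$ in expectation~\cite{vzGG}.

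\begin{theorem}\label{th:findcut}
Fix $\cG$, $r$, $\cZ$ and the priorities, and run {\bf FIND-CUT} on $\mathbf R(\cZ)$. Over the random choices of MNC:
\begin{enumerate}
\item with probability at least $1-2m\kappa/q$, the output is either correct or ``fail'';
\item with probability at least $3/8-4m\kappa/q$, the output is correct.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. The first concerns only the widths. Call a $\cZ$-cut $\cC$ \emph{stable} if it has least width for $c$, and also has least width for $c+1_\cC$. Thus a stable cut remains a bottleneck when all of its own edges are widened by one symbol.

\begin{lemma}\label{le:width}
\begin{enumerate}
\item If $\lambda>k$, every $\cZ$-cut has width greater than $\kappa$.
\item If $\lambda\le k$, every $\cZ$-cut $\cC$ of least width is a correct answer, and $\lceil c(\cC)/\mu\rceil=\lambda$.
\item If $\lambda\le k$, a stable cut exists with probability at least $3/8$.
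\end{enumerate}
\end{lemma}

\pf For $0\le j\le k$, any set of at least $j+1$ edges has width at least
\begin{equation}\label{eq:big}
(j+1)(\mu-d+1)\ \ge\ j(\mu+1)+1,
\end{equation}
because $\mu\ge(j+1)d$. Taking $j=k$ proves 1).

2) A minimum cut has width at most $\lambda\mu$. So by (\ref{eq:big}) with $j=\lambda$, a cut $\cC$ of least width is minimum. The last term of (\ref{eq:width}) contributes less than $kw$ to the width of a minimum cut, so $\cC$ has greatest priority. Finally $(\lambda-1)\mu<\lambda(\mu-d+1)\le c(\cC)\le\lambda\mu$, since $\lambda d<\mu$.

3) For $g\in\{0,1,\ldots\}^\cE$, put $u_g(e)=kw\,\pi(e)+g(e)$. Let $\cC_g$ be the minimum cut that maximizes $u_g$, with ties broken by a fixed order. Define $\Phi(g)=g+1_{\cC_g}$. If $g'=\Phi(g)$ and $\cC=\cC_g$, then
\begin{equation}\label{eq:margin}
u_{g'}(\cC)-u_{g'}(\cC')\ \ge\ |\cC\setminus\cC'|\qquad\text{for every minimum cut }\cC'.
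\end{equation}
All minimum cuts have the same size, so $\cC$ is the \emph{unique} maximizer of $u_{g'}$. Hence $g'$ determines $\cC$, and then $g$. That is, $\Phi$ is injective.

Under the geometric law, the point $\Phi(g)$ has exactly $(1-\frac1{2k})^\lambda$ times the probability of the point $g$. Summing over $g$, the image of $\Phi$ has probability $(1-\frac1{2k})^\lambda\ge\frac12$. Moreover, some $g(e)$ is at least $w$ with probability at most $m\exp(-w/2k)\le\frac18$.

So with probability at least $3/8$, the vector $g'$ actually drawn satisfies (\ref{eq:margin}) for some minimum cut $\cC$, and $c=\mu-u_{g'}$. Put $c^+=c+1_\cC$. For a minimum cut $\cC'$, inequality (\ref{eq:margin}) gives
\[
c^+(\cC')=c(\cC')+|\cC\cap\cC'|\ \ge\ c(\cC)+|\cC\setminus\cC'|+|\cC\cap\cC'|=c^+(\cC).
\]
For any other $\cZ$-cut, (\ref{eq:big}) gives $c^+(\cC')>\lambda(\mu+1)\ge c^+(\cC)$. Thus $\cC$ has least width for $c^+$. It also has least width for $c$, since $c(\cC')\ge c^+(\cC')-\lambda\ge c(\cC)$ for every $\cZ$-cut $\cC'$.\epf

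From now on $\mathbf R=\mathbf R(\cZ)$. By (\ref{eq:resp}), $\mathbf U$ is the column space of $T$. Let $\mathbf N=\{\bz:T\bz=\mathbf 0\}$ and $\mathbf p_e=\mathbf h_e+\mathbf U$. Then (\ref{eq:resp}) also gives
\begin{equation}\label{eq:R0}
\mathbf R_0=\Bigl\{\sum_{e\in\cE}\ell_e(\bz)\,\bigl(\mathbf p_e,\ \id(e)\mathbf p_e\bigr):\ \bz\in\mathbf N\Bigr\}.
\end{equation}
The next lemma shows that all marks off the cut disappear from this sum.

\begin{lemma}\label{le:off}
Let $\cC$ be a $\cZ$-cut of least width, and suppose $\rank T=c(\cC)$. For every edge $e\notin\cC$, either $\mathbf p_e=\mathbf 0$ or $\ell_e$ vanishes on $\mathbf N$.
\end{lemma}

\pf Widths are positive, so $\cC$ is inclusion-minimal. Let $\cX$ be its sink side. By (\ref{eq:factor}), $T$ factors through the matrix $\Psi$, which has $c(\cC)$ columns. Since $\rank T=c(\cC)$, the map $\Psi$ is injective and its column space is $\mathbf U$.

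An edge $e\notin\cC$ has either its head outside $\cX$ or its tail in $\cX$. In the first case, (\ref{eq:factor}) applies to the vector $\mathbf a_e$ added at the head. So $\mathbf h_e\in\mathbf U$, and $\mathbf p_e=\mathbf 0$.

In the second case $e\notin\cZ$, because $s^*\notin\cX$. Let $\bz\in\mathbf N$. As $\Psi$ is injective, all layer-$0$ symbols on $\cC$ are zero. Hence all layer-$0$ states in $\cX$ are zero, including that of the tail of $e$. So $\ell_e(\bz)=0$.\epf

The last lemma shows that all marks on a stable cut survive together.

\begin{lemma}\label{le:on}
Suppose $\lambda\le k$, and fix widths for which a stable cut $\cC$ exists. With probability at least $1-4m\kappa/q$ over the coefficients, all of the following hold:
\begin{enumerate}
\item $\rank T=c(\cC)$;
\item the vectors $\mathbf p_e$, $e\in\cC$, are linearly independent;
\item the forms $\ell_e$, $e\in\cC$, are linearly independent on $\mathbf N$.
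\end{enumerate}
\end{lemma}

\pf We compare the plain code with a \emph{widened} code, which is used only in this proof. It is the plain code in which each $e\in\cC$ carries one more symbol $y^+(e)$. This symbol is produced by the row $\mathbf b_e^T$, or is the input $\eta_e$ if $e\in\cZ$. It enters the state of the head through the column $\mathbf a_e$.

The widened code is a plain code for the widths $c+1_\cC$, with independent uniform coefficients. Let $T^+$ be its map from $\bz$ to the state of $r$. Since $\cC$ is stable and $c(\cC)+\lambda\le k(\mu+1)=\kappa$, two applications of Lemma~\ref{le:rank} give
\begin{equation}\label{eq:ranks}
\rank T=c(\cC),\qquad\rank T^+=c(\cC)+\lambda
\end{equation}
with the stated probability. Assume (\ref{eq:ranks}).

The widened code differs from the original only in that $y^+(e)\mathbf a_e$ is added at the head of each $e\in\cC$. Hence
\[
T^+\bz=T\bz+\sum_{e\in\cC}y^+(e)\,\mathbf h_e .
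\]
The column space of $T^+$ therefore lies in the span of $\mathbf U$ and the $\lambda$ vectors $\mathbf h_e$, $e\in\cC$. By (\ref{eq:ranks}), these vectors are independent modulo $\mathbf U$. This proves 2).

Now suppose $\ell_e(\bz)=0$ for all $e\in\cC$. By induction in topological order, the two codes have the same states on input $\bz$, and every $y^+(e)$ is zero. So $T^+\bz=T\bz$. It follows that
\[
\mathbf N\cap\bigcap_{e\in\cC}\ker\ell_e\ \subseteq\ \ker T^+ .
\]
By (\ref{eq:ranks}), $\ker T^+$ has codimension $c(\cC)+\lambda$, while $\mathbf N$ has codimension $c(\cC)$. The $\lambda$ forms must therefore be independent on $\mathbf N$. This proves 3).\epf

\noindent{\bf Proof of Theorem~\ref{th:findcut}:} 1) Condition on the widths, and assume the conclusion of Lemma~\ref{le:rank}. If $\lambda>k$, then $\dim\mathbf U=\kappa>k\mu$ by Lemma~\ref{le:width}, and the output is ``large''.

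Let $\lambda\le k$, and let $\cC$ be a cut of least width. Then $\rank T=c(\cC)$. By Lemma~\ref{le:width}, $\cC$ is a correct answer and $\hat\lambda=\lambda$. By (\ref{eq:R0}) and Lemma~\ref{le:off},
\begin{equation}\label{eq:span}
\mathbf R_0\ \subseteq\ \operatorname{span}\bigl\{(\mathbf p_e,\ \id(e)\mathbf p_e):e\in\cC\bigr\}.
\end{equation}
If $\dim\mathbf P\ne\lambda$, the output is ``fail''. If $\dim\mathbf P=\lambda$, then the $\lambda$ vectors $\mathbf p_e$ form a basis of $\mathbf P$, and (\ref{eq:span}) is an equality. In that case $\mathbf R_0$ is the graph of the map with $\Lambda\mathbf p_e=\id(e)\mathbf p_e$, and Step C outputs the labels of $\cC$.

2) The case $\lambda>k$ was settled above. For $\lambda\le k$, Lemmas~\ref{le:width} and~\ref{le:on} show that with probability at least $3/8-4m\kappa/q$, a stable cut $\cC$ exists and satisfies all three conclusions of Lemma~\ref{le:on}. By Lemma~\ref{le:off}, only the edges of $\cC$ contribute to (\ref{eq:R0}). Their coefficients $\ell_e(\bz)$ take all values in $\F^\cC$, and their vectors $\mathbf p_e$ are independent. So $\dim\mathbf P=\lambda$, and the output is $\cC$.\epf

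\section{Bottleneck Localization under MNC}
\label{sec:bottle}

\subsection{Locating one minimum cut}

\noindent{\bf Assumptions and justifications:}
\begin{enumerate}
\item The headers suffer no errors. Errors are the subject of Section~\ref{sec:err}.
\item For a target error probability $\delta\le1/2$, the network runs $t=\lceil\log_{3/2}(2/\delta)\rceil$ independent copies of MNC side by side, with the same priorities. The field size $q$ is the least prime that is at least $144\,m\kappa t/\delta$. These parameters depend only on $k$, $m$, $\theta$ and $\delta$.
\end{enumerate}

\begin{itemize}
\item {\bf ALGORITHM II, LOCATE-MNC.}
\item The {\it input} is, for each copy, the $3\kappa$ vectors that $r$ obtains from the header.
\item Step A: For each copy, run {\bf FIND-CUT} on the span of these vectors.
\item Step B: Output the first answer that is not ``fail'', if there is one.
\end{itemize}

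\begin{theorem}\label{th:one}
For each receiver, {\bf LOCATE-MNC} gives a correct answer for $\cZ=\Out(s)$ with probability at least $1-\delta$. In particular, it outputs a minimum cut between $s$ and $r$ if that cut has at most $k$ edges. The header on each edge has
\[
O\Bigl(k^5(k\theta+1)^2\log^2(2m)\,\log\frac1\delta\,\log\frac{m(\theta+1)}\delta\Bigr)
\]
bits, which is $O(k^5\log^3m)$ for $\theta=0$ and constant $\delta$. The expected time of the algorithm is polynomial in the header size.
\end{theorem}

\pf In the header, all symbols on $\Out(s)$ are independent and uniform. Given the code, the $3\kappa$ vectors of one copy are therefore independent and uniform in $\mathbf R(\Out(s))$. This space has dimension at most $3\kappa$, so it has fewer than $2q^{3\kappa-1}$ hyperplanes. Each hyperplane contains all the vectors with probability $q^{-3\kappa}$. So the vectors span the space except with probability at most $2/q$.

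By Theorem~\ref{th:findcut}, one copy gives an incorrect answer other than ``fail'' with probability at most $(2m\kappa+2)/q\le\delta/(2t)$. It gives a correct answer with probability at least $3/8-(4m\kappa+2)/q\ge1/3$. The overall error probability is thus at most $\delta/2+(2/3)^t\le\delta$.

An edge carries at most $3\kappa(3\mu+1)t$ header symbols. Substituting (\ref{eq:par}) gives the bound.\epf

\noindent{\bf Remark 1:} The header has a fixed size, so it can be attached to the packets of any capacity-achieving code at a cost that vanishes as the packets grow. MNC can also carry the data itself. Indeed, $\mathbf R(\Out(s))$ projects onto $\mathbf U$ and contains $\{\mathbf 0\}\times\mathbf U\times\mathbf U$. So for $\lambda\le k$, the transfer matrix of a copy has rank at least
\[
3\lambda(\mu-d+1)\ \ge\ (1-d/\mu)\,\lambda\,(3\mu+1)
\]
with probability at least $1-(2m\kappa+2)/q$. This is a fraction $1-d/\mu$ of the cut-set bound. The proofs use only $\mu\ge(k+1)d$, so this fraction can be brought arbitrarily close to $1$ by increasing $\mu$.

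\medskip
Simulating the network on one machine gives the following.

\begin{corollary}\label{cor:alg}
Given an acyclic network, a source $s$ and a number $k$, one can find a minimum cut between $s$ and every node whose minimum cut has at most $k$ edges, with high probability, in expected time $\tilde O(k^9|\cE|)$. For all pairs of nodes the expected time is $\tilde O(k^9|\cV||\cE|)$.
\end{corollary}

\pf Take $m=|\cE|$, $\theta=0$ and $\delta$ inverse polynomial in $m$. Then $\kappa=\tilde O(k^3)$. In each of the $O(\log m)$ copies, every edge and every non-isolated node costs $\tilde O(\kappa^3)$.\epf

\subsection{Locating all minimum cuts}

Upgrading one bottleneck does not raise the rate if another remains, so a receiver may want them all. Suppose that $\lambda=\lambda(\Out(s))\le k$, and that at most $\rho$ edges are critical, where $2\le\rho\le m$ is known. The number of minimum cuts can be exponential in $k$.

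\begin{itemize}
\item {\bf ALGORITHM III, LOCATE-ALL-MNC.}
\item Step A: The network performs $j$ independent runs of the scheme of Theorem~\ref{th:one} side by side, with $\theta=1$ and error probability $\delta/(2j)$. In each run, every edge independently takes priority $1$ with probability $1/\rho$, and priority $0$ otherwise.
\item Step B: The receiver outputs a graph $\mathcal H$. Its vertices are the labels reported in some run. Two labels are adjacent if some run reports both.
\end{itemize}

\begin{theorem}\label{th:all}
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item For $j=\lceil3\rho\ln(2\rho/\delta)\rceil$, the vertices of $\mathcal H$ are exactly the critical edges. The header has $\tilde O(\rho k^7)$ bits.
\item For $j=\lceil3\rho^2\ln(2\rho^2/\delta)\rceil$, the cliques of size $\lambda$ in $\mathcal H$ are exactly the minimum cuts. The header has $\tilde O(\rho^2k^7)$ bits.
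\end{enumerate}
\end{theorem}

\pf With probability at least $1-\delta/2$, all runs are correct. Then every vertex of $\mathcal H$ is critical, and any two adjacent vertices lie in a common minimum cut.

1) In one run, a given critical edge is the only critical edge of priority $1$ with probability at least $\rho^{-1}(1-1/\rho)^{\rho-1}\ge1/(3\rho)$. In that case every correct answer contains it. By the union bound, this happens at least once for every critical edge, except with probability $\delta/2$.

2) Similarly, consider a set of one or two edges contained in a minimum cut. In one run it is exactly the set of critical edges of priority $1$ with probability at least $1/(3\rho^2)$, and then every correct answer contains it. There are at most $\rho^2$ such sets. So, except with probability $\delta/2$, all of them are reported, and every minimum cut is a clique.

Conversely, let $\{e_1,\ldots,e_\lambda\}$ be a clique, with $\lambda\ge1$. Call a node set \emph{tight} if it contains $s$, omits $r$, and has exactly $\lambda$ outgoing edges. Tight sets are closed under union and intersection~\cite{PQ}. For all $a,b\in\{1,\ldots,\lambda\}$, including $a=b$, choose a tight set $\cS_{ab}$ that both $e_a$ and $e_b$ leave. The set
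\[
\cS=\bigcup_a\bigcap_b\cS_{ab}
\]
is tight. It contains the tail of every $e_a$ and the head of none. Its $\lambda$ outgoing edges are therefore $e_1,\ldots,e_\lambda$, and they form a minimum cut.\epf

\section{Locating Random Errors under MNC}
\label{sec:err}

Theorem~\ref{th:findcut} holds for every set $\cZ$, so it also applies when the signal is noise.

\medskip\noindent{\bf Assumptions and justifications:}
\begin{enumerate}
\item The source sends zeros in $3\kappa$ further columns of each copy, which we call \emph{silent}. This doubles the header.
\item The set $\cZ$ of faulty edges does not depend on the random choices of the code. In the silent columns, each faulty edge adds an independent uniform symbol to every position. This is the dense random error model, which is more restrictive than the model of~\cite{YJC}.
\end{enumerate}

\begin{theorem}\label{th:err}
Suppose $\lambda(\cZ)\le k$, and run {\bf LOCATE-MNC} on the silent columns. With probability at least $1-\delta$, it outputs a minimum $\cZ$-cut $\cC$. Any such cut has the following properties.
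\begin{enumerate}
\item $Ext(\cC)=Ext(\cZ)$.
\item If the head of each faulty edge is $r$ or has $|\cZ|+1$ edge-disjoint paths to $r$, then $\cC=\cZ$.
\end{enumerate}
\end{theorem}

\pf Consider the faulty edges in topological order. Each adds fresh uniform symbols to whatever it was given. So the symbols delivered by $\cZ$ are independent and uniform, and the receiver's vectors are independent and uniform in $\mathbf R(\cZ)$. The proof of Theorem~\ref{th:one} now applies unchanged.

1) Take $\lambda(\cZ)$ edge-disjoint paths from $\cZ$ to $r$. Each meets $\cC$, and their final segments from $\cC$ onwards show that $\lambda(\cC)\ge\lambda(\cZ)$. Also $\cC$ is a $(\cC\cup\cZ)$-cut, so $\lambda(\cC\cup\cZ)\le|\cC|=\lambda(\cZ)$. The sets $\cZ$, $\cC$ and $\cC\cup\cZ$ thus have the same flow-rank, and hence the same closure.

2) A $\cZ$-cut that omits some $e\in\cZ$ must meet every path from the head of $e$ to $r$. This is impossible if that head is $r$, and otherwise requires more than $|\cZ|$ edges. Since $\cZ$ is itself a $\cZ$-cut, it is the only minimum one.\epf

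\noindent{\bf Remark 2:} The RLNC algorithm of~\cite{YJC} finds $Ext(\cZ)$ when the network is known. Theorem~\ref{th:err} finds a basis of the same set when it is not. The NRSC algorithm of~\cite{YJC} assumes that every node other than $r$ reaches $r$ and has out-degree greater than $|\cZ|$. In an acyclic network this implies the condition in part 2).

\section{Lower Bounds}
\label{sec:lower}

The first bound below shows that the header must grow polynomially with $k$. It applies to all one-pass protocols, linear or not, even with public randomness. The second explains why Theorem~\ref{th:err} aims at a cut rather than at the faulty edges themselves.

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item Let $m\ge5k+1$. Suppose a one-pass protocol lets $r$ output a minimum cut with probability at least $2/3$ whenever that cut has at most $k$ edges. Then it must allow messages of $\Omega(k)$ bits.
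\item Let the network be a path of $j$ edges, of which one, chosen uniformly at random, adds uniform errors to all its symbols. Suppose a linear code acts on each column separately, with at most $p$ symbols per edge in a column. Then the receiver identifies the faulty edge with probability at most $(p+1)/j$.
\end{enumerate}
\end{theorem}

\pf 1) In the index problem, Alice holds $\mathcal A\subseteq\{1,\ldots,k\}$ and Bob holds $i\in\{1,\ldots,k\}$. After one message from Alice, Bob must decide whether $i\in\mathcal A$ with probability $2/3$. This requires $\Omega(k)$ bits, even with public randomness~\cite{KNR}.

Build a network with an edge $(z,r)$, and with edges $(s,v_a)$, $(v_a,u_a)$ and $(v_a,u'_a)$ for $a=1,\ldots,k$. Add $(u_a,z)$ for each $a\in\mathcal A$, and $(u'_a,r)$ for each $a\ne i$. Each of the $5k+1$ possible edges has a fixed label. The minimum cut has $k$ edges if $i\in\mathcal A$, and $k-1$ otherwise.

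The neighborhoods of $s$ and of the $v_a$ do not depend on the inputs, so both players can simulate these nodes. Alice also simulates the $u_a$ and $z$, and sends Bob the message on $(z,r)$. Bob simulates the $u'_a$ and $r$, and learns the size of the cut.

2) Fix the code. In each column, a fault on the $a$th edge adds to the receiver's packet a uniform vector from a subspace $\mathbf R_a\subseteq\F^p$. That error passes through the next edge, so $\mathbf R_1\subseteq\cdots\subseteq\mathbf R_j$. The chain contains at most $p+1$ distinct subspaces. Edges with the same subspace give identically distributed observations, so their success probabilities sum to at most $1$. Averaging over the faulty edge, and then over the code, gives the bound.\epf

\section{Conclusion and Future Work}

In an acyclic network, the span of a set of IRVs can be made to name a minimum cut that the signal passed through. The header needed is polynomial in the size of the cut and polylogarithmic in the size of the network. Receivers can therefore locate their bottlenecks, and localize dense random errors up to such a cut, without learning the topology. Several questions remain.
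\begin{enumerate}
\item The best header size lies between $\Omega(k)$ and $\tilde O(k^5)$ bits. Is locating a minimum cut strictly harder than measuring it?
\item Our receiver obtains an arbitrary minimum cut unless priorities direct the choice. Can it obtain the one closest to the source with a header polynomial in $k$ and $\log m$?
\item An adversary need not inject errors that fill the response space. What can a receiver that does not know the topology deduce from a proper subspace of it?
\end{enumerate}

\end{document}
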